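# WHEN CAN ENVIRONMENTS TEACH COOPERATION? OPTIMAL MARGINS, REVERSED REWARDS, AND TWO OBSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independently trained teams are guaranteed to cooperate when no incompatible pair of policies is near-optimal in self-play. Suppose each incompatible pair is told apart by some environment. Can one training distribution exclude all these pairs, although the environments conflict and competence must be preserved? We answer this question for arbitrary dynamics and policy classes. Let there be $K$ policies, let the distinguishing returns differ by $\Delta$, and allow a competence loss of $2\alpha$. If the teacher may use reward-reversed copies of environments, some curriculum has compatibility margin at least $\alpha\Delta^2/(32\ln K)$, however many environments there are. This rate is optimal in all three parameters. Without reversal, the worst-case dependence on $K$ is $1/K$. The proof combines an exact duality with an entropy inequality for Markov chains in normed spaces. A teacher that only trains and evaluates self-play policies attains the optimal rate in polynomially many runs, without enumerating policies or observing cross-play. Finally, we characterize when margins stay bounded away from zero, for every base objective, as convex policy classes and their libraries grow. With reversal, the condition is online learnability. Without it, dilution is the only additional obstruction.

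## 1 INTRODUCTION

Training on varied environments can improve coordination with unseen partners (Jha et al., 2025; Zhang et al., 2026). Anonymous (2027) proposed a way to certify this effect. The *compatibility margin* of a curriculum is the optimization error that learners can afford before an incompatible or incompetent outcome becomes possible. That paper calculates the margin in two models: one-step tasks, and sequential tasks with a common preferred convention and paths that actions cannot steer. It also shows that its formula breaks under sequential conflict. This leaves open whether a useful margin exists in general, and whether it can be found for a class too large to list.

Consider $K$ mutually incompatible conventions and $K$ environments. Convention $i$ scores $0$ in environment $i$ and $1$ elsewhere. Any two conventions are perfectly distinguished, yet every training distribution leaves two of them within $1/(K-1)$ of the optimum. For an exponentially large class, that margin is useless. Now replace the reward $R$ of environment 1 by $1-R$. Any weight on this *reversed copy* puts convention 1 ahead of all the others by that weight.

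This repair has no evident extension to general returns. An environment added to separate one pair can restore a policy excluded earlier. It can also offset the task reward and create new ties. We show that these interactions cost only a logarithm of the class size.

**Results and scope.** There are three main results.

1. With reversed copies, the optimal worst-case margin is $\Theta(\alpha\Delta^2/\log K)$ (Theorem 5). No assumption is made on horizon, observability, transitions, or agreement between environments.
2. For every library, with or without reversal, one inequality describes exactly which separations can be guaranteed for all base objectives (Theorem 3). A black-box teacher attains any such linear separation with the same slope and twice the offset (Theorem 8).
3. For convex classes, margins that do not decay with problem size exist exactly when the returns are online learnable and free of dilution. Reversal removes the second requirement (Theorem 10).

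Like the margin itself, these guarantees concern learners that reach global near-optimality. We do not prove that a particular gradient method does so.

## 2 Related work

The margin, the competence floor, and the term dilution come from Anonymous (2027). That paper's general optimizers work on explicit return tables and do not bound the value they will find. Other-Play and its tie-breaking extension change the learning rule (Hu et al., 2020; Treutlein et al., 2021). Population methods change the partners (Strouse et al., 2021), sometimes rewarding failure with earlier policies to obtain diversity (Charakorn et al., 2023; Cui et al., 2023). Here a reversed reward is used to obtain agreement.

Isolating an optimum by a linear perturbation is classical. The isolation lemma uses independent random weights, and its normalized gap deteriorates with the number of coordinates (Mulmuley et al., 1987). Stegall's (1978) principle is qualitative and assumes the Radon–Nikodým property. Section 4.2 gives a finite version, valid in every normed space, with the optimal dependence on the number of points. For binary returns and a constant base objective, a signed margin of $1/\log_2K$ follows from the halving argument of machine teaching. The best teaching-set bound in terms of VC dimension is quadratic (Hu et al., 2017; Chen et al., 2026). Those arguments impose labels one at a time, which a weighted average of real returns cannot do.

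The links between small slices of convex sets, martingales, and uniform convexity are due to Enflo (1972), Pisier (1975), and Lancien (1995), among others. Srebro et al. (2011) and Rakhlin et al. (2015) connect martingale complexity to online learning. The part of Theorem 10 that allows reversal is a counterpart of this theory. That route gives a margin of order $\alpha\Delta^3/\log K$ (Proposition 9). We know of no earlier version of the optimal rate or of the characterization for nonnegative weights.

Several proof devices are borrowed. Hart & Schmeidler (1989) combine minimax with a stationary distribution. Benjamini et al. (2015) control harmonic functions by entropy increments, and geometrically stopped chains appear in Ball's (1992) Markov cotype. Our stopping rate depends on the local drift. The coin-flip argument follows the random-branch idea behind the randomized Littlestone dimension (Filmus et al., 2023).

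## 3 What the teacher controls

Let $\Pi$ be any class of role-conditioned policies, and let the library contain $M$ environments with returns in $[0,1]$. The *profile* of a policy $x$ is its vector $a(x)\in[0,1]^M$ of expected self-play returns. Unmarked norms are maximum norms, and

$$d(x,y)=\|a(x)-a(y)\|.$$

Let $V(x)$ be the self-play return on the competence distribution $\nu$, let $V^*=\sup V$, and let $T(x,y)$ be target cross-play. A pair $(x,y)$, possibly with $x=y$, is *bad* if $T(x,y)<\tau$ or $\min\{V(x),V(y)\}<c$. Writing $g_\mu$ for the optimality gap under a training distribution $\mu$, the margin is

$$\Gamma(\mu)=\inf_{(x,y)\text{ bad}}\max\{g_\mu(x),g_\mu(y)\}.$$

Any two learners with gaps below $\Gamma(\mu)$ are competent and compatible.

**Definition 1** (Exposure). The target is *$\Delta$-exposed*, $0<\Delta\le1$, if $d(x,y)\ge\Delta$ whenever $V(x),V(y)\ge c$ and $T(x,y)<\tau$.

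Each pair may need its own environment, and either member may score higher there. Some such condition is unavoidable. If the only two competent policies have equal $V$ and form a bad pair, no curriculum has margin above their distance.

**Weights and reversal.** For $w\in\mathbb R^M$ put

$$S_w(x)=V(x)+\langle w,a(x)\rangle .$$

The curriculum $\mu_w$ samples $\nu$ with probability $1/(1+\|w\|_1)$. It samples environment $e$ with probability $|w_e|/(1+\|w\|_1)$, using reward $1-R$ when $w_e<0$. Its gaps are those of $S_w$ divided by $1+\|w\|_1$. A teacher with budget $\alpha\in(0,1]$ chooses $w\in\alpha W$, where $W$ is one of

$$W_+=\{w\ge0:\|w\|_1\le1\},\qquad W_\pm=\{w:\|w\|_1\le1\}.$$

In both cases the learners run ordinary self-play on a fixed distribution of environments.

**Lemma 2** (From separation to margin). *Let the target be $\Delta$-exposed, $c\le V^*-2\alpha$, $\|w\|_1\le\alpha$, and $\gamma\le1$. Suppose some $x^*$ satisfies $S_w(x^*)-S_w(y)\ge\alpha\gamma$ whenever $d(x^*,y)\ge\Delta/2$. Then $\Gamma(\mu_w)\ge\alpha\gamma/2$.*

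*Proof.* An incompetent $y$ has $S_w$-gap at least $V^*-V(y)-\alpha\ge\alpha$. In any other bad pair, one member is at distance at least $\Delta/2$ from $x^*$. Normalization divides gaps by at most two. □

We call $x^*$ an *anchor*. The separation condition does not mention $T$, so one curriculum serves every exposed target.

## 4 Circulations: an exact criterion and the optimal margin

### 4.1 When can every base objective be separated?

A *circulation* is a finitely supported function $q:\Pi^2\to[0,\infty)$ with $\sum_yq(x,y)=\sum_yq(y,x)$ for every $x$. When normalized, it is the law of one step of a stationary Markov chain on policies. Write $q[\phi]=\sum_{x,y}q(x,y)\phi(x,y)$, and define the *drift*

$$D_W(q)=\sum_x\Big|\sum_yq(x,y)\big(a(x)-a(y)\big)\Big|_W,\qquad |v|_W=\max_{w\in W}\langle w,v\rangle .$$

Thus $|v|_W=\|v\|$ with reversal. Without reversal, $|v|_W=\|v_+\|$, where $v_+$ is the coordinatewise positive part. We write $D_\pm$ and $D_+$ for the two drifts.

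**Theorem 3** (Exact criterion). *For finite $\Pi$ and any $\phi:\Pi^2\to\mathbb R$, the following are equivalent.*

*(i) For every $V:\Pi\to\mathbb R$ there are $w\in W$ and $x^*$ with $S_w(x^*)-S_w(y)\ge\phi(x^*,y)$ for all $y$.*

*(ii) Every circulation satisfies $q[\phi]\le D_W(q)$.*

A policy fails as an anchor when some random replacement is far from it but performs almost as well on average. If every policy fails, the replacements form a Markov chain. The base objective cancels in stationarity, leaving a circulation with long steps and little drift. Conversely, such a circulation determines a base objective that defeats every teacher (Appendix A.2). Applying (i) to $V/\alpha$ gives separation $\alpha\phi$ at budget $\alpha$.

### 4.2 Long steps require drift

**Theorem 4** (Entropy inequality). *Every circulation on at most $K\ge2$ policies satisfies*

$$q[d^2]\le4\ln K\cdot D_\pm(q). \tag{1}$$

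The chain need not be reversible. The proof stops it at a rate proportional to the local drift. Each profile then becomes the expectation of a bounded function of the stopping state, so a long step reveals information about that state. Each stop makes at most $\ln K$ nats available (Appendix A.3).

Neither proof uses a special property of the maximum norm. They therefore give a general variational principle. For any $K$-point set $F$ of diameter at most one in a real normed space, and any $V:F\to\mathbb R$, there are a linear functional $\ell$ of norm at most $\alpha$ and a point $x^*\in F$ with

$$(V+\ell)(x^*)-(V+\ell)(y)\ \ge\ \frac{\alpha\,\|x^*-y\|^2}{4\ln K}\qquad\text{for all }y\in F. \tag{2}$$

### 4.3 The margin with and without reversal

**Theorem 5** (Optimal margin).

*(a) Let $|\Pi|=K\ge2$. For every library, every $V$, and every $\alpha\in(0,1]$, there is $w\in\alpha W_\pm$ such that*

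$$\Gamma(\mu_w)\ge\frac{\alpha\Delta^2}{32\ln K}$$

*simultaneously for all $\Delta$, all floors $c\le V^*-2\alpha$, and all $\Delta$-exposed targets.*

*(b) Let $\alpha\le1/3$, let $\Delta=1/m$ with $m$ even, and let $n$ be an integer with $2^n\ge m$. There is a $\Delta$-exposed instance with $2^n\le K\le m2^n$ and $c=V^*-2\alpha$ in which every distribution over $\nu$, the environments, and their reversed copies has margin at most $17\alpha\Delta^2/\ln K$.*

Part (a) follows from Theorems 3 and 4 with $\phi=d^2/(4\ln K)$, and Lemma 2 with $\gamma=\Delta^2/(16\ln K)$. Part (b) places no budget on the teacher. The competence floor alone forces the factor $\alpha$ (Appendix A.4).

For binary conventions on $n$ nodes, the guarantee is at least $\alpha\Delta^2/(23n)$. This covers sequential conflict and action-steered paths, where the path formula of Anonymous (2027) does not apply. For a network described by $B$ bits, the guarantee is at least $\alpha\Delta^2/(23B)$.

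**Proposition 6** (Nonnegative weights). *If the profile differences span a space of dimension $r\ge1$, then $q[d^2]\le2rD_+(q)$. Under the hypotheses of Theorem 5(a), some $w\in\alpha W_+$ therefore has margin at least $\alpha\Delta^2/(16r)$.*

The proof is in Appendix A.5. Since $r\le K-1$, the introductory example shows that the worst-case margin without reversal is $\Theta(1/K)$ for fixed $\alpha$ and $\Delta$. Deliberately opposed environments thus give an exponential improvement.

Exposure is automatic when an environment may contain a frozen partner.

**Corollary 7** (Any cooperative game). *Take any target game with returns in $[0,1]$ and $K\ge2$ policies, and let $V(x)=T(x,x)$. Some mixture of self-play, play with frozen partners, and reward-reversed play with frozen partners has margin at least $\alpha\Delta^2/(32\ln K)$ for $c=V^*-2\alpha$ and $\tau=c-\Delta$.*

*Proof.* Index environments by policies and put $a_z(x)=T(x,z)$. If $V(y)\ge c$ and $T(x,y)<\tau$, then $a_y(y)-a_y(x)>\Delta$. Apply Theorem 5(a). □

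Reversal matters here too. Split the policies into $K/2$ couples, and let $T$ be $0$ between the two members of a couple and $1$ otherwise. Any unreversed partner distribution gives some couple total weight at most $2/K$. Both members of that couple are then $2/K$-optimal.

## 5 Can the teacher find the curriculum?

The class may now be infinite. For $\kappa,\varepsilon\in(0,1]$, say that the instance satisfies the *$(\kappa,\varepsilon)$ drift inequality* if

$$\kappa\,q[d-\varepsilon]\le D_W(q)\qquad\text{for every circulation }q. \tag{3}$$

For finite classes, Theorem 3 says that (3) holds exactly when a fully informed teacher can guarantee separation $\kappa(d-\varepsilon)$ for every base objective.

**What the teacher observes.** A *training call* takes a signed $w$ with $\|w\|_1\le2\alpha$ and returns some policy within $\xi$ of $\sup S_w$. An *evaluation call* reports $V(x)$ and each entry of $a(x)$ within $\xi$. Errors and ties may be adversarial. The teacher has no other access to the environments or to $\Pi$, and none to the target.

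**Theorem 8** (Black-box teacher). *Let $W\in\{W_+,W_\pm\}$, let $V$ be bounded, and let $\xi\le\alpha\kappa\varepsilon/52$. There is a randomized teacher whose output is always a pair $w\in\alpha W$, $x^*\in\Pi$ with*

$$S_w(x^*)-S_w(y)\ge\alpha\kappa\big(d(x^*,y)-2\varepsilon\big)\qquad\text{for every }y\in\Pi. \tag{4}$$

*If (3) holds, it stops after $O\big(M\log(2M)/(\kappa\varepsilon)^3\big)$ calls in expectation.*

The teacher tries to make its current policy an anchor by multiplicative weights. If it fails, it moves to one of the policies that caused the failure, chosen uniformly. A long sequence of failures would form a circulation violating (3). Appendix B.2 gives the procedure. When $W=W_+$, a pilot run may reverse one environment, but the final curriculum reverses none.

For $K$ policies, (1) and $d^2\ge4\varepsilon(d-\varepsilon)$ give (3) for $W_\pm$ with $\kappa=\varepsilon/\ln K$. Taking $\varepsilon=\Delta/8$ and applying Lemma 2 yields

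$$\Gamma(\mu_w)\ge\frac{\alpha\Delta^2}{64\ln K}\quad\text{after}\quad O\big(M\log(2M)\,\Delta^{-6}\log^3K\big)\text{ expected calls}.$$

The required training accuracy is a constant fraction of this margin. The guarantee covers the whole class, including policies that no pilot run produced.

**Large libraries.** A procedural library may be too large to scan. Suppose a *challenger*, given $w,x,\rho$, returns a policy $y$ and an environment $e$ with

$$S_w(y)+\rho\,|a_e(y)-a_e(x)|>S_w(x)+\rho\varepsilon, \tag{5}$$

or correctly reports that none exist. This resembles the joint search for an antagonist and a level in Dennis et al. (2020). Define the sequential Rademacher complexity

$$\mathfrak R_n=\sup_{e_1,\dots,e_n}\ \mathbb E\sup_{y\in\Pi}\sum_{t=1}^n\sigma_ta_{e_t}(y),$$

where the $\sigma_t$ are independent uniform signs and $e_t$ may depend on the earlier signs.

**Proposition 9** (Coin-flip teacher). *Suppose $V$ is bounded, $\mathfrak R_n\le\varepsilon n/8$, and $\xi\le\alpha\varepsilon/(4n)$. With $n$ training calls and $n$ challenges, a teacher finds, with probability at least $1/2$, a policy $x^*$ and a vector $w\in\alpha W_\pm$ with at most $n$ nonzero entries such that*

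$$S_w(x^*)-S_w(y)\ge(\alpha/n)\big(d(x^*,y)-\varepsilon\big)\qquad\text{for every }y\in\Pi.$$

The teacher adds each challenged environment or its reversed copy according to a fair coin (Appendix B.3). The standard finite-class bound $\mathfrak R_n\le\sqrt{(n/2)\ln K}$ gives margin $\Omega(\alpha\Delta^3/\log K)$ using $O(\Delta^{-2}\log K)$ environments and calls, regardless of $M$.

## 6 Which libraries keep a margin as they grow?

Consider a family of instances, each a finite library with a policy class. Call it *uniformly teachable with $W$* if for every $\Delta>0$ there is $\gamma>0$ with the following property. For every instance and every bounded $V$, some $w\in W$ places a member of each pair with $d\ge\Delta$ at least $\gamma$ below $\sup S_w$. The base objective is arbitrary, so it may include a learner's regularizer. By scaling, budget $\alpha$ then gives gap $\alpha\gamma$.

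Two conditions decide the matter.

* **Online learnability:** $\mathfrak R_n/n\to0$ uniformly over the family. This is the criterion of Rakhlin et al. (2015) for online prediction with the functions $e\mapsto a_e(x)$.
* **No dilution:** for every $\varepsilon>0$ there is $\delta>0$ such that, in every instance, every finitely supported random policy $X$ with mean profile $\bar a$ satisfies

$$\mathbb E\|(a(X)-\bar a)_+\|\le\delta\quad\Longrightarrow\quad\mathbb E\|a(X)-\bar a\|\le\varepsilon. \tag{6}$$

In a diluted population, a typical member barely exceeds the average anywhere but falls well below it somewhere. The introductory example has this form.

**Theorem 10** (The two obstructions). *Suppose each profile set $a(\Pi)$ is convex.*

*(a) The family is uniformly teachable with $W_\pm$ if and only if it is online learnable.*

*(b) It is uniformly teachable with $W_+$ if and only if it is online learnable and has no dilution.*

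*Convexity is needed only for the necessity of online learnability.*

Convexity holds, for example, when a team may draw its policy at random before each episode. The main work is sufficiency in (b). Online learnability supplies a time scale on which a chain with little drift stays approximately below its predicted mean. Condition (6) then confines the chain near that mean, so its steps are short. Appendix C gives the proof and shows that neither condition implies the other.

## 7 Conclusion

Pairwise distinctions between policies can always be combined into one competent curriculum, at a logarithmic cost in the class size, when rewards may be reversed. Self-play training calls suffice to find it. Without reversal, dilution can make the margin exponentially smaller, and for convex classes it is the only additional qualitative obstruction.

Our optimality statements are worst-case over the base objective, and a particular task may allow more. The constants in Theorem 10(b) are very large. The teachers assume globally accurate training, and we have not tested them empirically.

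## AI USE STATEMENT

An AI system produced this manuscript, including its proofs. The proofs have not been machine-checked.

## A CIRCULATIONS AND MARGIN BOUNDS

### A.1 Reduction to irreducible chains

For a nonzero circulation put $p(x)=\sum_yq(x,y)$, $\Omega=\{x:p(x)>0\}$, and $P(x,y)=q(x,y)/p(x)$ for $x\in\Omega$. Then $P$ is a transition matrix on $\Omega$ with invariant measure $p$, and

$$D_W(q)=\sum_xp(x)\,|a(x)-Pa(x)|_W .$$

Because $p$ is positive on the finite set $\Omega$, this set splits into closed irreducible classes. Both $q[\phi]$ and $D_W(q)$ add over these classes and scale linearly with $q$. To prove or refute $q[\phi]\le D_W(q)$, we may therefore assume that $P$ is irreducible and $p$ is a probability distribution.

### A.2 The exact criterion

*Proof of Theorem 3.* Suppose (i) fails for some $V$. Since $W$ is compact, every $x$ satisfies

$$\max_{w\in W}\min_y\{S_w(x)-S_w(y)-\phi(x,y)\}<0.$$

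The payoff is affine in $w$. The minimax theorem gives a distribution $P(x,\cdot)$ with

$$V(x)-PV(x)+|a(x)-Pa(x)|_W<\sum_yP(x,y)\phi(x,y).$$

Average against a stationary distribution $p$ of $P$. The terms in $V$ cancel, so $q(x,y)=p(x)P(x,y)$ violates (ii).

Conversely, suppose an irreducible circulation of mass one violates (ii). On $\Omega$ define

$$u(x)=\sum_yP(x,y)\phi(x,y)-|a(x)-Pa(x)|_W .$$

Its $p$-mean $\bar u$ is positive. By irreducibility, the range of $I-P$ consists of all functions of $p$-mean zero. Choose $V$ on $\Omega$ with $V-PV=u-\bar u$. Outside $\Omega$, set $V=\min_\Omega V-2-\max|\phi|$.

Suppose $(w,x^*)$ satisfies (i) for this $V$. Since $|\langle w,a(x)-a(y)\rangle|\le1$, the anchor lies in $\Omega$. Averaging (i) over $y\sim P(x^*,\cdot)$ gives $V(x^*)-PV(x^*)\ge u(x^*)$. This says $\bar u\le0$, a contradiction. □

### A.3 The entropy inequality

*Proof of Theorem 4.* Assume $q$ is irreducible of mass one. Put

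$$v(x)=a(x)-Pa(x),\qquad k(x)=2\|v(x)\|,$$

so that $\sum_xp(x)k(x)=2D_\pm(q)$. If $k$ vanishes on $\Omega$, then $a$ is harmonic on a finite irreducible chain. It is therefore constant, and both sides of (1) are zero. Assume otherwise.

*Stopping the chain.* At each visit to $x$, including time zero, stop with probability $k(x)/(1+k(x))$. Otherwise move according to $P$. By irreducibility the chain stops almost surely. Let $R_x$ be the law of the stopping state when the chain starts at $x$. Then

$$(1+k(x))R_x=k(x)\delta_x+\sum_yP(x,y)R_y. \tag{7}$$

*Representing the profiles.* Set $b(x)=a(x)+v(x)/k(x)$ if $k(x)>0$, and $b(x)=a(x)$ otherwise. In both cases

$$(1+k(x))\,a(x)=k(x)\,b(x)+Pa(x).$$

By (7), the function $x\mapsto\sum_zR_x(z)b(z)$ satisfies the same equation as $a$. Their difference $h$ obeys $h=Ph/(1+k)$. Iterating and using almost-sure stopping gives $h=0$. Hence

$$a(x)=\sum_zR_x(z)\,b(z).$$

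Each $b(z)$ is within $1/2$ of $a(z)$, so the values of $b$ have diameter at most $2$. An optimal coupling and Pinsker's inequality now give

$$d(x,y)^2\le4\,\mathrm{TV}(R_x,R_y)^2\le2\,\mathrm{KL}(R_y\|R_x). \tag{8}$$

*Counting information.* Multiply (7) at $z$ by $\ln(1/R_x(z))$ and sum over the support of $R_x$. By (7), this support contains that of every $R_y$ with $P(x,y)>0$. The contribution of $k(x)\delta_x$ is nonnegative. Writing $H$ for entropy, we obtain

$$(1+k(x))H(R_x)\ge\sum_yP(x,y)\big[H(R_y)+\mathrm{KL}(R_y\|R_x)\big].$$

Average against $p$. Stationarity cancels the terms $H(R_x)$ and $H(R_y)$, leaving

$$\sum_{x,y}q(x,y)\,\mathrm{KL}(R_y\|R_x)\le\sum_xp(x)k(x)H(R_x)\le2D_\pm(q)\ln K.$$

Combining this with (8) proves (1). □

For (2), take $a(x)=x$ and let $W$ be the dual unit ball of the finite-dimensional span of $F$. Then $|v|_W=\|v\|$, and the two proofs apply unchanged. Extend the resulting functional by Hahn–Banach.

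### A.4 A matching family

*Proof of Theorem 5(b).* Policies are the vectors $x\in\{0,1/m,\dots,1\}^n$ with the following property: if some coordinate lies outside $\{0,1\}$, then all coordinates after the first such coordinate equal $1/2$. Their number is

$$K=2^n+(m-1)(2^n-1)\le m2^n.$$

Use $n$ environments and put

$$a(x)=x,\qquad V(x)=1-\frac{3\alpha}{n}\sum_{j=1}^n(2x_j-1)^2,\qquad T(x,y)=\mathbf 1\{x=y\},\qquad\tau=1.$$

These returns are realized by one-step games in which both players name a policy and a match earns the stated expected reward. Distinct policies are at distance at least $1/m$, so the target is $\Delta$-exposed. The vector with all entries $1/2$ gives $V^*=1$.

Up to a constant, any curriculum has score $tV(x)+\langle w,x\rangle$ with $|t|\le1$. Let $x$ maximize it. If $x\in\{0,1\}^n$, then $V(x)=1-3\alpha<c$, and the margin is zero.

Otherwise let $j$ be the first coordinate outside $\{0,1\}$. Changing $x_j$ by $\pm1/m$ gives two policies in the class. The linear terms cancel in their average gap, which equals

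$$t\cdot\frac{3\alpha}{n}\cdot\frac4{m^2}\le\frac{12\alpha\Delta^2}{n}.$$

One of the two has at most this gap and forms a bad pair with $x$. Finally, $\ln K\le2n\ln2$ and $24\ln2<17$. □

### A.5 Nonnegative weights

*Proof of Proposition 6.* The Kiefer–Wolfowitz (1960) theorem states that finitely many vectors $f_e$ spanning $\mathbb R^r$ admit a distribution $\lambda$ with

$$f_e^\top\Big(\sum_{e'}\lambda_{e'}f_{e'}f_{e'}^\top\Big)^{-1}f_e\le r\qquad\text{for all }e.$$

Apply it to the coordinate functionals on the span of the profile differences. Cauchy–Schwarz gives

$$d(x,y)^2\le r\sum_e\lambda_e\big(a_e(x)-a_e(y)\big)^2.$$

For each $e$, equality of the marginals of $q$ and $0\le a_e\le1$ give

$$\sum_{x,y}q(x,y)\big(a_e(x)-a_e(y)\big)^2=2\sum_xa_e(x)\sum_yq(x,y)\big(a_e(x)-a_e(y)\big)\le2D_+(q).$$

Thus $q[d^2]\le2rD_+(q)$. Apply Theorem 3, and then Lemma 2 with $\gamma=\Delta^2/(8r)$. □

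## B TEACHERS THAT DO NOT ENUMERATE POLICIES

### B.1 Closing a walk

**Lemma 11.** *Assume (3). Let $X_0,\dots,X_\zeta$ be a random sequence of policies with finitely many possible histories, where $\zeta$ is a stopping time. Write $\mathbb E_t$ for expectation given the history at time $t$. Then*

$$\mathbb E\sum_{t<\zeta}\Big[\kappa\big(d(X_t,X_{t+1})-\varepsilon\big)-\big|a(X_t)-\mathbb E_ta(X_{t+1})\big|_W\Big]\le2.$$

*Proof.* Close each path with the edge $(X_\zeta,X_0)$, and let $q(x,y)$ be the expected number of traversals of $(x,y)$. This is a circulation. Sublinearity of $|\cdot|_W$ gives

$$D_W(q)\le1+\mathbb E\sum_{t<\zeta}\big|a(X_t)-\mathbb E_ta(X_{t+1})\big|_W,$$

where the $1$ accounts for the closing edge. That edge contributes at least $-\varepsilon$ to $q[d-\varepsilon]$. Apply (3) and $\kappa\varepsilon\le1$. □

### B.2 The black-box teacher

*Proof of Theorem 8.* Put $\rho=\alpha\kappa$. For a candidate anchor $x$, define

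$$U(w,y)=S_w(x)-S_w(y)-\rho\big(d(x,y)-2\varepsilon\big).$$

Let $\widehat U$ be the same expression computed from evaluations, with profile estimates clipped to $[0,1]$. Both functions are affine in $w$. On $\alpha W$ they differ by at most $6\xi$.

*Responding to a weight vector.* Given $w\in\alpha W$, train on $w+s\rho\mathbf 1_e$ for each environment $e$ and sign $s$. Among the $2M$ outputs, choose $y$ minimizing $\widehat U(w,\cdot)$. We have

$$\sup_z\{S_w(z)+\rho d(x,z)\}=\max_{e,s}\Big\{\sup_zS_{w+s\rho\mathbf 1_e}(z)-s\rho a_e(x)\Big\}.$$

One of the outputs therefore minimizes $U(w,\cdot)$ over $\Pi$ to within $\xi$. Consequently

$$\inf_{z\in\Pi}U(w,z)\ge\widehat U(w,y)-7\xi. \tag{9}$$

*Testing an anchor.* Run exponential weights over the at most $2M$ vertices of $\alpha W$ for $n=\lceil32\ln(2M)/(\kappa\varepsilon)^2\rceil$ rounds. In round $i$, play the weighted average $w_i$, obtain the response $y_i$, and use the gains $\widehat U(\cdot,y_i)$.

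For $N$ experts whose gains in each round lie in an interval of length $B$, exponential weights has average regret at most $B\sqrt{\ln N/(2n)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Here $B=2\alpha$. With $\bar u=n^{-1}\sum_i\widehat U(w_i,y_i)$, this gives

$$\max_{w\in\alpha W}\frac1n\sum_i\widehat U(w,y_i)\le\bar u+\rho\varepsilon/4. \tag{10}$$

*The procedure.* Obtain the first candidate $X_0$ by training with $w=0$. Test the current candidate $x$. If $\bar u\ge7\xi$, output $x$ and $\bar w=n^{-1}\sum_iw_i$. Otherwise move to $Y=y_i$ for a uniformly random $i$, and repeat.

*Correctness.* At an output, (9) gives, for every $z\in\Pi$,

$$U(\bar w,z)=\frac1n\sum_iU(w_i,z)\ge\bar u-7\xi\ge0.$$

This is (4).

*Number of moves.* At a move, (10) gives $\mathbb E\,U(w,Y)\le13\xi+\rho\varepsilon/4\le\rho\varepsilon/2$ for all $w\in\alpha W$. Maximizing over $w$ and rearranging,

$$\frac{\rho\varepsilon}2\le\mathbb EV(Y)-V(x)+\alpha\Big[\kappa\,\mathbb E\big(d(x,Y)-\varepsilon\big)-\big|a(x)-\mathbb Ea(Y)\big|_W\Big]. \tag{11}$$

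Fix any internal randomness of the oracles, and truncate the procedure after a fixed number of moves. There are then finitely many histories. Let $L$ be the expected number of moves made, and sum (11) over them.

The terms in $V$ telescope to at most $\xi$, because $V(X_0)\ge V^*-\xi$. By Lemma 11, the remaining terms total at most $2\alpha$. Thus $\rho\varepsilon L/2\le3\alpha$, or $L\le6/(\kappa\varepsilon)$. Monotone convergence removes the truncation. Each test uses $O(Mn)$ calls, which proves the bound. □

Evaluation calls can be implemented by rollouts. Hoeffding's inequality gives accuracy $\xi$ for one return, with failure probability $\delta$, from $O(\xi^{-2}\log(2/\delta))$ episodes. Summable failure probabilities across calls make the output valid with any prescribed confidence.

### B.3 The coin-flip teacher

*Proof of Proposition 9.* Put $\rho=\alpha/n$ and start at $w=0$. In each of at most $n$ rounds, train a policy $x$ on $w$ and call the challenger. If (5) has no solution, output $(x,w)$, which then has the claimed property. Otherwise add $\sigma_t\rho\mathbf 1_e$ to $w$.

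Let $h(w)=\sup S_w$. Suppose the challenger returns $(y,e)$, and let $s\in\{\pm1\}$ be a sign of $a_e(y)-a_e(x)$. Using $y$ in one direction and $x$ in the other,

$$\frac{h(w+s\rho\mathbf 1_e)+h(w-s\rho\mathbf 1_e)}2\ge\frac{S_w(y)+S_w(x)+\rho|a_e(y)-a_e(x)|}2\ge h(w)-\xi+\frac{\rho\varepsilon}2.$$

Each update therefore raises $h$ by at least $\rho\varepsilon/4$ in conditional expectation.

For the analysis, continue after an output by adding random signs on a fixed environment. Since $h$ is convex, this cannot lower its expectation. After $n$ rounds, $\mathbb Eh(w)\le h(0)+\rho\mathfrak R_n$. The expected number of actual updates is thus at most $4\mathfrak R_n/\varepsilon\le n/2$. Failure requires $n$ updates, so its probability is at most $1/2$. □

## C PROOF OF THE CHARACTERIZATION

### C.1 Uniform teachability and drift

A family is uniformly teachable with $W$ exactly when, for every $\varepsilon\in(0,1]$, some $\kappa>0$ makes (3) hold in all its instances.

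For one direction, apply Theorem 8 with $\alpha=1$ and $\varepsilon=\Delta/8$. The teacher stops almost surely, so an output satisfying (4) exists. It gives $\gamma=\kappa\Delta/4$.

For the other, let $\gamma\le1$ work for $\Delta=\varepsilon$. Take a finite $\Omega\subseteq\Pi$ and any $V$ on it, and extend $V$ by the value $\min_\Omega V-2$. For the promised $w$, the score $S_w$ attains its maximum at some $x^*\in\Omega$. Hence

$$S_w(x^*)-S_w(y)\ge\gamma\,\mathbf 1\{d(x^*,y)\ge\varepsilon\}\ge\gamma\big(d(x^*,y)-\varepsilon\big).$$

Theorem 3, applied to each such $\Omega$, gives (3) with $\kappa=\gamma$.

### C.2 Necessity of both conditions

*Online learnability.* Fix adaptive environments $e_1,\dots,e_n$ and a policy $y_\sigma$ for each sign sequence. The martingale $Z_t=\mathbb E[a(y_\sigma)\mid\sigma_1,\dots,\sigma_t]$ consists of profiles, by convexity. Also

$$\mathbb E[\sigma_ta_{e_t}(y_\sigma)]=\mathbb E\big[\sigma_t(Z_t-Z_{t-1})_{e_t}\big]\le\mathbb E\|Z_t-Z_{t-1}\|.$$

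Apply Lemma 11 to policies with these profiles. The drift terms vanish, so $\sum_t\mathbb E\|Z_t-Z_{t-1}\|\le\varepsilon n+2/\kappa$. Taking suprema gives $\mathfrak R_n\le\varepsilon n+2/\kappa$ for either choice of $W$. Since $\varepsilon$ is arbitrary, $\mathfrak R_n/n\to0$ uniformly.

Proposition 9, with $\alpha=1$ and $\varepsilon=\Delta/4$, gives the converse for $W_\pm$. This proves Theorem 10(a).

*No dilution.* Let $X$ have law $p$, and take $q=p\otimes p$. Then $D_+(q)=\mathbb E\|(a(X)-\bar a)_+\|$, while Jensen's inequality gives $q[d]\ge\mathbb E\|a(X)-\bar a\|$. The $(\kappa,\varepsilon/2)$ drift inequality for $W_+$ therefore implies (6) with $\delta=\kappa\varepsilon/2$.

### C.3 Two consequences of online learnability

Let $F$ be the convex hull of $a(\Pi)$. Replacing profiles by points of $F$ does not change $\mathfrak R_n$. The next two lemmas use standard symmetrization and binary search.

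**Lemma 12.** *An $F$-valued martingale $Z_0,\dots,Z_N$ on a finite probability space satisfies $\sum_{t=1}^N\mathbb E\|Z_t-Z_{t-1}\|\le2\mathfrak R_N$.*

*Proof.* Generate each step by drawing two conditionally independent successors. Let $e_t$ be a coordinate on which they differ most, and name them $Z_t^+$ and $Z_t^-$ so that $Z_t^+$ is at least as large there. Follow $Z_t^{\sigma_t}$. The resulting process has the original law, and remains a martingale when the extra draws are added to the history. Hence

$$\mathbb E[\sigma_t(Z_N)_{e_t}]=\mathbb E[\sigma_t(Z_t)_{e_t}]=\tfrac12\mathbb E\|Z_t^+-Z_t^-\|\ge\tfrac12\mathbb E\|Z_t-Z_{t-1}\|.$$

Realize the draws using randomness independent of the signs. Conditional on that randomness, $e_t$ depends only on earlier signs. The left sides therefore sum to at most $\mathfrak R_N$. □

**Lemma 13.** *Let $z_0,\dots,z_L\in F$ satisfy $\sum_j\|(z_j-z_{j+1})_+\|\le\theta/16$, where $\theta>0$. If at least $2^N$ indices have $\|z_{j+1}-z_j\|\ge\theta/4$, then $\mathfrak R_N\ge N\theta/16$.*

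*Proof.* At each such index $j$, some coordinate $e(j)$ increases by at least $\theta/4$. Let $h_j$ be the midpoint of that increase. The bound on total decrease gives

$$(z_i)_{e(j)}\le h_j-\theta/16\quad(i\le j),\qquad (z_i)_{e(j)}\ge h_j+\theta/16\quad(i>j).$$

Run binary search on $2^N-1$ of these cuts. In round $t$, query the median remaining cut $j_t$ and keep its later side exactly when $\sigma_t=1$. After $N$ rounds some index $i$ remains. It satisfies $\sigma_t\big((z_i)_{e(j_t)}-h_{j_t}\big)\ge\theta/16$ for every $t$. Sum over $t$ and use $\mathbb E[\sigma_th_{j_t}]=0$. □

### C.4 Sufficiency without reversal

Fix $\varepsilon\in(0,1/15]$ and take $\delta\le1$ from (6). Since distances are at most one, every finitely supported random policy satisfies

$$\mathbb E\|a(X)-\bar a\|\le\varepsilon+\delta^{-1}\,\mathbb E\|(a(X)-\bar a)_+\|. \tag{12}$$

Put $\theta=\delta\varepsilon$. Choose $N\ge2$ with $\mathfrak R_N<N\theta/16$ throughout the family, and define

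$$L=\lceil2^{N+2}/\theta\rceil,\qquad s_0=0,\qquad s_{j+1}=N(s_j+1),\qquad\kappa=\frac{\theta^2}{64s_L}.$$

We show that every circulation of mass one with $D:=D_+(q)\le\kappa$ has $q[d]\le15\varepsilon$. This proves the $(\kappa,15\varepsilon)$ drift inequality, since the case $D>\kappa$ follows from $d\le1$.

Let $(X_t)$ be the associated stationary chain and put $u_t=P^ta$. For a vector-valued function $u$ on the states, write $[u]=\mathbb E\|u(X_0)\|$ and $[u]_+=\mathbb E\|u(X_0)_+\|$. By Jensen's inequality and stationarity, applying $P$ cannot increase $[\,\cdot\,]_+$. Since $[u_0-u_1]_+=D$,

$$[u_t-u_{t'}]_+\le(t'-t)D\le\theta^2/64\qquad(0\le t\le t'\le s_L). \tag{13}$$

*Step 1: a time scale on which predictions barely change.* We claim that $[u_{s_{j+1}}-u_{s_j}]\le\theta$ for some $j<L$. Otherwise the function

$$G(x)=\frac1L\sum_{j<L}\|u_{s_{j+1}}(x)-u_{s_j}(x)\|\in[0,1]$$

has mean above $\theta$. Thus $G(X_0)\ge\theta/2$ with probability at least $\theta/2$.

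By (13), the total decrease $\sum_j\|(u_{s_j}(X_0)-u_{s_{j+1}}(X_0))_+\|$ has mean at most $s_LD\le\theta^2/64$. It exceeds $\theta/16$ with probability at most $\theta/4$. Some state $x$ therefore has $G(x)\ge\theta/2$ and total decrease at most $\theta/16$. At least $\theta L/4\ge2^N$ of its increments have norm at least $\theta/4$. Lemma 13 contradicts the choice of $N$.

Fix such a $j$ and put $s=s_j+1$, so that $s_{j+1}=Ns$. For $t,t'\in[s-1,Ns]$, (13) gives

$$[u_t-u_{t'}]_+\le[u_t-u_{Ns}]_++[u_{Ns}-u_{s-1}]+[u_{s-1}-u_{t'}]_+\le2\theta. \tag{14}$$

In particular, $[u_s-u_{s-1}]\le2\theta+D\le3\theta$.

*Step 2: the chain stays near its prediction.* The sequence $Z_i=u_{(N-i)s}(X_{is})$, $0\le i\le N$, is an $F$-valued martingale. By Lemma 12, one increment has expected norm at most $\theta/8$. Stationarity then gives some $t\in[s,Ns]$ with

$$\mathbb E\|u_{t-s}(X_s)-u_t(X_0)\|\le\theta/8.$$

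Using (13) and (14),

$$\mathbb E\big\|\big(a(X_s)-u_s(X_0)\big)_+\big\|\le[u_0-u_{t-s}]_++\theta/8+[u_t-u_s]_+\le3\theta.$$

Conditional on $X_0$, the profile $a(X_s)$ has mean $u_s(X_0)$. Apply (12) conditionally and average:

$$A:=\mathbb E\|a(X_s)-u_s(X_0)\|\le\varepsilon+3\theta/\delta=4\varepsilon.$$

*Step 3: single steps are short.* Decompose

$$\begin{aligned}a(X_{s+1})-a(X_s)={}&\big(a(X_{s+1})-u_s(X_1)\big)+\big(u_s(X_1)-u_{s-1}(X_1)\big)\\&+\big(u_{s-1}(X_1)-u_s(X_0)\big)+\big(u_s(X_0)-a(X_s)\big).\end{aligned}$$

The first and fourth terms have expected norm $A$, and the second has expected norm at most $3\theta$. The third equals $\mathbb E[a(X_s)-u_s(X_0)\mid X_0,X_1]$, so its expected norm is at most $A$. Hence $q[d]\le3A+3\theta\le15\varepsilon$. Together with Appendices C.1 and C.2, this proves Theorem 10(b). □

### C.5 Neither condition implies the other

Take the convex hulls of the introductory profiles, for all $K$. The vector $\sum_t\sigma_t\mathbf 1_{e_t}$ has expected squared Euclidean norm $n$, so $\mathfrak R_n\le\sqrt n$. For a uniformly random convention, the two expectations in (6) are $1/K$ and $1-1/K$. This family is online learnable and diluted.

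Now take all nondecreasing profiles in $[0,1]^M$, for all $M$. Binary search gives $\mathfrak R_n\ge n/2$ once $M\ge2^n$. To check (6), divide the coordinates into at most $1+2/\varepsilon$ intervals, on each of which $\bar a$ varies by at most $\varepsilon/2$. By monotonicity, $\|a(X)-\bar a\|$ is at most $\varepsilon/2$ plus the largest deviation at an interval endpoint. Under the premise of (6), each endpoint deviation has expected absolute value at most $2\delta$, because it has mean zero. A sufficiently small $\delta$, independent of $M$, gives the conclusion. This family has no dilution and is not online learnable.
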